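# The Price of Clipping in Differentially Private Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the tail-sensitive covariance bound of Dong, Liang and Yi can be improved under $\rho$-zCDP, for $\rho\le1$ and dimension $d$ above an absolute constant. First, we find the optimal error for every list of record norms and every unitarily invariant norm. One simple algorithm attains it up to a constant factor and an exponentially small additive term. Second, we show that choosing a clipping threshold cannot attain it. Consider mechanisms that pick $L$ reweightings of the records from their norms and then see only the $L$ reweighted covariance matrices. For fixed $L$ and $n$ at least of order $d^2/\sqrt\rho$, their best optimality ratio in Frobenius norm is $\Theta_L(d^{1/q_L})$, where
$$q_1=4,\qquad q_2=8,\qquad q_{l+1}=\tfrac32q_l+\tfrac12q_{l-1}+4 .$$
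Ordinary clipping at $L$ thresholds achieves this ratio, again up to an exponentially small additive term. Thus one threshold loses $d^{1/4}$, two lose $d^{1/8}$, three lose $d^{1/18}$, and a polylogarithmic ratio takes $\Theta(\log\log d)$ thresholds.

## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ consist of records from the unit ball $\mathcal B_d$. Write $S(\mathbf X)=\sum_iX_iX_i^T$ and $\Sigma=S/n$. We study the release of $\Sigma$ under $\rho$-zCDP; Section 6 treats pure and approximate DP. Throughout, $0<\rho\le1$ and $d$ exceeds an absolute constant. Put $w_i=\|X_i\|_2^2$, and call $(w_1,\dots,w_n)$ the *profile* of $\mathbf X$.

Dong, Liang and Yi [DLY22] gave two algorithms whose error adapts to the profile. SeparateCov has Frobenius error $\tilde O(d^{1/4}\sqrt{\mathrm{tr}/n}+\sqrt d/n)$, where $\mathrm{tr}=\frac1n\sum_iw_i$. AdaptiveCov clips the records at a privately chosen threshold and has error
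$$\tilde O\Big(\min_\tau\Big[\min\Big(\frac{\tau^2d}{n},\ \frac{\tau d^{1/4}\sqrt{\mathrm{tr}}}{\sqrt n}+\frac{\tau^2\sqrt d}{n}\Big)+\frac1n\sum_{w_i>\tau^2}w_i\Big]+2^{-dn}\Big).\tag{1}$$
They left open whether (1) is instance-optimal. We show that it is not, and we measure the loss exactly.

### 1.1 The Optimal Tail-sensitive Bound

Sort the profile as $w_{(1)}\ge w_{(2)}\ge\cdots$ and pad it with zeros. Define
$$m=\Big\lceil\sqrt{d/\rho}\,\Big\rceil,\qquad a_j=\sum_{(j-1)m<i\le jm}w_{(i)},\qquad \Phi_N=N\big(\mathrm{diag}(a_1,\dots,a_d)\big).$$
Here $N$ is any unitarily invariant norm, scaled so that $N(e_1e_1^T)=1$. For the Frobenius norm we write $\Phi=(\sum_{j\le d}a_j^2)^{1/2}$.

Every mechanism, even one that is told the profile, has error $\Omega(\Phi_N/n)$ with constant probability on some dataset with that profile (Theorem 1). A single algorithm, which knows neither the profile nor $N$, has error $O(\Phi_N/n)+2^{-B}$ with probability $1-\beta$, for any $B$ with $\log(2B/\beta)\le d$ (Theorem 2).

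For example, let $\rho=1$ and $n=d^2$. Let $d$ records have $w_i=1$ and the others $w_i=d^{-1/2}$. In (1), every $\tau<1$ pays a bias of at least $d/n$, and $\tau=1$ pays noise of the same order. So (1) is $\tilde\Theta(n^{-1/2})$, whereas $\Phi/n=\Theta(n^{-5/8})$.

**Implication to worst-case bounds.** Since $a_j\le m$ and $\sum_ja_j\le n\,\mathrm{tr}$,
$$\frac\Phi n=O\Big(\min\Big(\mathrm{tr},\ \frac{d^{1/4}\sqrt{\mathrm{tr}}}{\rho^{1/4}\sqrt n},\ \frac{d}{\sqrt\rho\,n}\Big)\Big).$$
The profile with $\lfloor n\,\mathrm{tr}\rfloor$ ones and at most one fractional entry attains this up to a constant. By Theorem 1, the right side is therefore also a lower bound for datasets of trace $\mathrm{tr}$. Taking $\mathrm{tr}=1$ closes the gap in Figure 1 of [DLY22].

### 1.2 The Price of Clipping

Our main result shows that neither a better threshold nor a better mechanism for the clipped covariance can repair (1).

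**Definition 1.** An *$L$-matrix mechanism* has two stages. The first stage sees only the profile. It chooses, possibly at random, functions $f_1,\dots,f_L:[0,1]\to\mathbb R$ and a randomized map $\mathcal A$. The second stage returns
$$\mathcal A\Big(\sum_if_1(w_i)X_iX_i^T,\ \dots,\ \sum_if_L(w_i)X_iX_i^T\Big).$$
For every outcome of the first stage, the second stage must be $\rho$-zCDP as a function of $\mathbf X$.

Clipping at $\tau$ corresponds to $f(w)=\min(1,\tau^2/w)$. So AdaptiveCov is a 1-matrix mechanism, as is every $\rho$-zCDP mechanism that reads only $\Sigma$. The definition excludes weights that depend on the directions of the records or on earlier noisy matrices.

The *ratio* of a mechanism is the worst-case factor by which its high-probability Frobenius error exceeds $\Phi/n$, ignoring an exponentially small additive term. For fixed $L$ and $n\ge2md^{3/2}$, Theorems 3 and 4 show that the best ratio is $\Theta_L(d^{1/q_L})$.

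| $L$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| best ratio | $d^{1/4}$ | $d^{1/8}$ | $d^{1/18}$ | $d^{1/35}$ | $d^{2/131}$ |

The lower bound allows a non-private first stage and signed weights. The upper bound is private in both stages and uses only clipping.

The numbers $q_L$ grow like $\zeta^L$, where $\zeta=(3+\sqrt{17})/4\approx1.78$. The growth is exponential because each noisy matrix serves two purposes. It estimates one layer of the covariance, and it reveals a subspace that nearly contains all longer records. The next layer can then be denoised inside that subspace.

## 2 Related Work

The Gaussian mechanism has worst-case error $\tilde O(d/n)$ [DTTZ14], and the projection mechanism has error $\tilde O(d^{1/4}/\sqrt n)$ [NTZ13, DLY22]. Trace-sensitive bounds go back to [ADK+19]. Narayanan [Nar23] proved that $d/n$ is tight up to logarithms for $d\le n^{2/3}$, and left the range $n^{2/3}\le d\le n^2$ open. The lower bounds of Bun, Ullman and Vadhan [BUV14] for marginals already have the form $d^{1/4}/\sqrt n$ up to logarithms. The main contribution of Theorem 1 is thus its constant-factor dependence on the whole profile.

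Under pure DP, d'Orsi, Novikov and McKelvie [DNM26], following [Nik23, DN25], found the optimal error as a function of the trace in all Schatten norms. Theirs is the closest work to Sections 4 and 6. We use the same embedding into an off-diagonal block, and the same method of combining spectral and nuclear bounds for soft-thresholding. Theorem 5 refines their rate from the trace to the profile and extends it to approximate DP.

For mean estimation, one clipping threshold is already instance-optimal in a suitable sense [HLY21]. Splitting records into dyadic ranges and privatizing the ranges in parallel was used for sums in [DLF+24]. Taking eigenvectors from one noisy release and magnitudes from another is the idea behind SeparateCov. The proof of Theorem 3 ends with an Assouad-type argument; see [ASZ21] for private versions. We know of no earlier lower bound for covariance estimation in terms of the number of thresholds.

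## 3 Preliminaries

### 3.1 Differential Privacy

Two datasets are neighbors if they differ in one record. A mechanism is $\rho$-zCDP if, on neighbors, the order-$\alpha$ Rényi divergence between its outputs is at most $\rho\alpha$ for all $\alpha>1$.

**Lemma 1** ([BS16]).

(a) Adding $\mathcal N(0,\frac{\Delta^2}{2\rho}I)$ to a query of $\ell_2$-sensitivity $\Delta$ is $\rho$-zCDP. The parameters $\rho$ add under composition.

(b) $\varepsilon$-DP implies $\frac{\varepsilon^2}2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

(c) Suppose that every two consecutive laws among $\mathcal P_0,\dots,\mathcal P_g$ are outputs of a $\rho$-zCDP mechanism on neighbors. Then $\mathrm{KL}(\mathcal P_0\|\mathcal P_g)\le g^2\rho$.

Part (c) is group privacy for the mechanism that maps $x\in\{0,1\}^g$ to $\mathcal P_{\|x\|_1}$.

**Lemma 2** (Sparse vector technique; [DR14], [DLY22, Lemma 5]). Given queries $F_1,\dots,F_B$ of sensitivity 1, the $\varepsilon$-DP algorithm SVT returns $b^*\in\{1,\dots,B+1\}$. With probability $1-\beta$, we have $F_b\le\Lambda$ for all $b<b^*$, and $F_{b^*}\ge-\Lambda$ if $b^*\le B$. Here $\Lambda=O(\varepsilon^{-1}\log(2B/\beta))$.

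### 3.2 Matrix Inequalities

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\|\cdot\|_{(k)}$ for the sum of the $k$ largest singular values. Smaller matrices are padded with zeros. We use the following standard facts [Bha97].

- If $\|A\|_{(k)}\le\|A'\|_{(k)}$ for all $k$, then $N(A)\le N(A')$ (Ky Fan dominance).
- $N(AA')\le N(A)\|A'\|$. Passing to a submatrix or to the diagonal does not increase $N$.
- A PSD matrix of rank at most $k$ and trace $kt$ is a sum of $k$ matrices $xx^T$ with $\|x\|_2^2=t$ (Schur–Horn).

Let $A_+$ denote the symmetric matrix $A$ with its negative eigenvalues set to zero.

**Lemma 3.** Let $A\succeq0$, let $Z$ be symmetric with $\|Z\|\le\theta$, and put $E=(A+Z-\theta I)_+-A$. Then $\|E\|\le2\theta$ and $\|E\|_*\le2\operatorname{tr}A$. Hence $\|E\|_F^2\le4\theta\operatorname{tr}A$.

*Proof.* The matrix $C=A+Z-\theta I$ satisfies $A-2\theta I\preceq C\preceq A$. In particular $C\succeq-2\theta I$, so $0\preceq C_+-C\preceq2\theta I$. This gives the first bound. By Weyl's inequality $\lambda_j(C)\le\lambda_j(A)$, so $\operatorname{tr}C_+\le\operatorname{tr}A$. This gives the second. ∎

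Monotonicity of $w_{(i)}$ and Cauchy–Schwarz give, for integers $1\le k\le d$,
$$m\sqrt k\,w_{(mk)}\le\Phi,\qquad\sum_{i\le mk}w_{(i)}\le\sqrt k\,\Phi,\qquad m\!\!\sum_{m<i\le md}\!\!w_{(i)}^2\le\Phi^2\le m\sum_{i\le md}w_{(i)}^2.\tag{2}$$

### 3.3 Concentration Inequalities

Let $\mathrm{GOE}(k)$ be the standard Gaussian law on symmetric $k\times k$ matrices with the Frobenius inner product. Its compression to a fixed $k'$-dimensional subspace is $\mathrm{GOE}(k')$.

**Lemma 4** ([DS01]). If $W\sim\mathrm{GOE}(k)$ and $u\ge0$, then $\Pr[\|W\|>\sqrt{2k}+u]\le2e^{-u^2/2}$.

We also use two standard inequalities for laws $\mathcal P,\mathcal Q$.

- (Donsker–Varadhan) If $\mathbb E_{\mathcal Q}e^{tV}\le e^{t^2h/2}$ for all $t$, then $\mathbb E_{\mathcal P}V\le\sqrt{2h\,\mathrm{KL}(\mathcal P\|\mathcal Q)}$.
- (Bretagnolle–Huber) $\mathcal P(A)+\mathcal Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathcal P\|\mathcal Q)}$ for every event $A$.

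## 4 The Optimal Tail-sensitive Bound

### 4.1 Lower Bound

Fix a profile, ordered so that $w_1\ge w_2\ge\cdots$, and an integer $1\le g\le m$. Let $h=\lfloor d/2\rfloor$, and let $I_j=\{(j-1)g+1,\dots,jg\}$ for $j\le h$. Given $y=(y_i)_{i\le gh}$ with $y_i\in\{\pm1\}^h$, define $\mathbf X(y)$ by
$$X_i=\sqrt{w_i/2}\,\big(e_j,\ y_i/\sqrt h\big)\qquad(i\in I_j).$$
Indices above $n$ have $w_i=0$ and contribute no record. Records with $i>gh$ are fixed vectors of the prescribed norms.

The next lemma handles all scales of the profile at once.

**Lemma 5.** Let $\mathcal M$ be a mechanism. Let $(P,y)$ be random, where $P$ is an $h\times h$ matrix with independent, symmetrically distributed entries in $[-1,1]$ and with rows $p_j$. Suppose that for every $j$:

(i) $\mathbb E\langle y_i,p_j\rangle\ge h/3$ for all $i\in I_j$;

(ii) $\mathbb E\langle\psi,p_j\rangle\le h/20$ for every $\psi\in[-1,1]^h$ computed from $\mathcal M(\mathbf X(y))$.

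Then on some $\mathbf X(y)$, the $N$-error of $\mathcal M$ is $\Omega(\frac gm\Phi_N/n)$ with probability at least $0.1$.

*Proof.* Suppose that on every $\mathbf X(y)$ the error is at most $r/n$ with probability at least $0.9$. Choose $\hat y$ so that $\Sigma(\mathbf X(\hat y))$ is $N$-closest to the output. Let $E$ be the off-diagonal $h\times h$ block of $S(\mathbf X(y))-S(\mathbf X(\hat y))$. Its $j$th row is
$$\frac1{2\sqrt h}\sum_{i\in I_j}w_i(y_i-\hat y_i).$$

Comparison with a Gaussian matrix gives $\mathbb E\|P\|\le\sqrt{\pi/2}\cdot2\sqrt h\le3\sqrt h$. So the event $\mathcal E=\{N(E)\le2r,\ \|P\|\le300\sqrt h\}$ has probability at least $0.89$. Since $|\langle y_i-\hat y_i,p_j\rangle|\le2h$, for $i\in I_j$ we have
$$\mathbb E\big[\mathbb 1_{\mathcal E}\langle y_i-\hat y_i,p_j\rangle\big]\ge\frac h3-\frac h{20}-0.22h\ge\frac h{16}.$$
Put $b_j=\sum_{i\in I_j}w_i$. The $j$th diagonal entry of $\mathbb E[\mathbb 1_{\mathcal E}EP^T]$ is at least $b_j\sqrt h/32$. Therefore
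$$\frac{\sqrt h}{32}N(\mathrm{diag}(b))\le N\big(\mathbb E[\mathbb 1_{\mathcal E}EP^T]\big)\le600\,r\sqrt h.$$

Finally, the average of the first $u$ weights is non-increasing in $u$. Hence $\sum_{j\le k}a_j\le\frac{3m}g\sum_{j\le\min(k,h)}b_j$ for all $k\le d$. Ky Fan dominance gives $\Phi_N\le\frac{3m}gN(\mathrm{diag}(b))$, so $r=\Omega(\frac gm\Phi_N)$. ∎

**Theorem 1.** For every profile, every unitarily invariant norm $N$ and every $\rho$-zCDP mechanism $\mathcal M$, there is a dataset with that profile on which $N(\mathcal M(\mathbf X)-\Sigma)=\Omega(\Phi_N/n)$ with probability at least $0.1$. The implied constant is absolute.

*Proof.* We assume only that $\mathcal M$ is $2\rho$-zCDP on datasets with the given profile. Take $g=\lfloor\sqrt{h/\rho}/40\rfloor=\Theta(m)$. Let $P$ have uniform $\pm1$ entries, and let $y_i=p_j$ for $i\in I_j$. Then (i) holds.

Form $\mathbf X'$ by resampling $p_j$, which changes at most $g$ records. By Lemma 1(c) and convexity, the KL divergence of $(p_j,\mathcal M(\mathbf X))$ from $(p_j,\mathcal M(\mathbf X'))$ is at most $2g^2\rho$. Under the second law, $\psi$ is independent of $p_j$. Donsker–Varadhan then gives $\mathbb E\langle\psi,p_j\rangle\le\sqrt{4hg^2\rho}\le h/20$, which is (ii). ∎

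Hard datasets also exist close to any given dataset.

**Corollary 1.** Let $\|X_i\|_2\le\frac12$ for all $i$, and let $0<\eta\le1$. For every $\rho$-zCDP mechanism $\mathcal M$ there is $\mathbf X'$, with $\|X_i'-X_i\|_2\le\eta\|X_i\|_2$ for all $i$, on which the $N$-error is $\Omega(\eta^2\Phi_N(\mathbf X)/n)$ with probability at least $0.05$.

*Proof.* For $\mathbf Z$ with the same profile as $\mathbf X$,
$$\Sigma(\mathbf X+\eta\mathbf Z)+\Sigma(\mathbf X-\eta\mathbf Z)=2\Sigma(\mathbf X)+2\eta^2\Sigma(\mathbf Z).$$
So two calls to $\mathcal M$ give a $2\rho$-zCDP estimate of $\Sigma(\mathbf Z)$. Apply the proof of Theorem 1 and a union bound over the two calls. ∎

### 4.2 A Matching Algorithm

**Algorithm 1: ShellCov**$(\mathbf X,\rho,\beta,B)$

1. Set $\theta=(\sqrt{2d}+\sqrt{2\log(2B/\beta)})/\sqrt\rho$.
2. For $b=0,\dots,B-1$, let $S_b$ be the sum of $X_iX_i^T$ over the shell $2^{-b-1}<w_i\le2^{-b}$.
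3. Set $\hat S_b=\big(S_b+2^{-b}(W_b/\sqrt\rho-\theta I)\big)_+$, with independent $W_b\sim\mathrm{GOE}(d)$.
4. Return $\tilde\Sigma=\frac1n\sum_b\hat S_b$.

Each record contributes a vector of norm at most 1 to $(2^bS_b)_b$, and any two such vectors have non-negative inner product. So the sensitivity is $\sqrt2$, and ShellCov is $\rho$-zCDP.

**Theorem 2.** For every $\mathbf X\in\mathcal B_d^n$, with probability at least $1-\beta$, ShellCov satisfies, for all unitarily invariant $N$ simultaneously,
$$N(\tilde\Sigma-\Sigma)\le\Big(14+12\sqrt{\log(2B/\beta)/d}\Big)\frac{\Phi_N}n+2^{-B}.$$

*Proof.* Records in no shell contribute at most $2^{-B}$. By Lemma 4, with probability $1-\beta$ we have $\|W_b\|/\sqrt\rho\le\theta$ for all $b$. Lemma 3 then gives
$$\|\hat S_b-S_b\|_{(k)}\le2\min(\operatorname{tr}S_b,\ k\theta2^{-b}).$$
Fix $k\le d$, and put $T=\sum_{j\le k}a_j$ and $v=T/(mk)$. Every record with $w_i>v$ is among the $mk$ largest. So the shells with $2^{-b-1}\ge v$ have total trace at most $T$. Over the remaining shells, $\sum_b2^{-b}\le4v$. Hence
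$$\Big\|\sum_b(\hat S_b-S_b)\Big\|_{(k)}\le2T+8k\theta v=\Big(2+\frac{8\theta}m\Big)\sum_{j\le k}a_j.\tag{3}$$
Ky Fan dominance completes the proof. ∎

## 5 The Price of Clipping

Fix $L\ge1$ and put $R=d^{1/q_L}$. We assume $R\ge2$. Both bounds use the following parameters, defined for indices $l\le L$:
$$\alpha_l=\frac{R^{q_l/2-1}}{\sqrt d},\qquad D_1=D_2=d,\qquad D_l=\frac1{R^2\alpha_{l-2}\alpha_{l-1}}\quad(l\ge3).$$
For $l\ge3$ we have $D_l=dR^{-(q_{l-2}+q_{l-1})/2}$. Since $q_{l-2}+q_{l-1}\le q_L$, this lies in $[\sqrt d,d)$. The definition of $q_l$ gives
$$\alpha_1=\frac R{\sqrt d},\qquad\alpha_l\sqrt{\frac{D_l}d}=R^2\alpha_{l-1}\quad(2\le l\le L),\qquad\alpha_L=\frac1R.\tag{4}$$
In particular, $\alpha_l\ge R^2\alpha_{l-1}$.

### 5.1 Lower Bound for $L$ Matrices

We use $L+1$ classes of records, so that the $L$ weight functions have a linear dependence across the classes. A large change to the short records then looks exactly like a change to a few long records, which privacy must hide.

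**Theorem 3.** Let $R=d^{1/q_L}\ge2$ and $n\ge2md^{3/2}$. There is a profile with $\Phi\le\sqrt{2L+1}$ such that every $L$-matrix mechanism $\mathcal M$ satisfies
$$\Pr\big[\|\mathcal M(\mathbf X)-\Sigma\|_F\ge\kappa_LR/n\big]\ge\kappa_L$$
on some dataset with that profile. Here $\kappa_L=e^{-O(L^2)}$ depends only on $L$.

*Proof.* **Step 1: the profile.** For $c=1,\dots,L$, class $c$ has $n_c=\lceil m/\alpha_c^2\rceil$ records of squared norm $t_c=\alpha_c/m$. Together these classes have at most $md$ records. Class 0 consists of the other $n_0\ge md^{3/2}$ records, with squared norm $t_0=1/(m\sqrt d)$.

The masses $\mu_c=n_ct_c$ satisfy $\mu_0\ge d$ and $\mu_c\ge1/\alpha_c$ for $c\ge1$. By (2),
$$\Phi^2\le m\sum_{c\ge1}n_ct_c^2+m^2d\,t_0^2\le2L+1.$$

Call a tuple $(H_0,\dots,H_L)$ of PSD matrices on $e_d^\perp$ *feasible* if $\operatorname{tr}H_c\le\mu_c$ and $\operatorname{rank}H_c<n_c$ for all $c$. By Schur–Horn, such a tuple is realized by a dataset with our profile in which class $c$ contributes
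$$H_c+(\mu_c-\operatorname{tr}H_c)\,e_de_d^T$$
to $S$. The second stage depends on this dataset only through the sums $\sum_cf_l(t_c)H_c$.

**Step 2: parameters for each cut.** For $j\in\{0,\dots,L\}$, define $s,D,\nu$ as follows.

| | $s$ | $D$ | $\nu$ |
|---|---|---|---|
| $j=0$ | $d$ | $d$ | $\alpha_1$ |
| $0<j<L$ | $(R\alpha_j)^{-2}$ | $D_{j+1}$ | $R^2\alpha_j$ |
| $j=L$ | $1$ | $1$ | $R$ |

They have four properties:

- (P1) $1\le s\le D\le d$ and $\nu\sqrt s=R$.
- (P2) $\nu s\le\mu_j$ and $4s\le n_j$.
- (P3) $\nu D\le\mu_c$ and $4D\le n_c$ for $c<j$.
- (P4) $\nu/\sqrt D\le2t_c/\sqrt\rho$ for $c>j$.

Properties (P1) and (P2) follow by substitution; note that $\nu s=1/\alpha_j$ for $j\ge1$. For $j<L$, (4) gives $\nu/\sqrt D=\alpha_{j+1}/\sqrt d$. This implies (P4), because $m\le2\sqrt{d/\rho}$.

For (P3) with $c=0$, use $\nu\le1$ if $j<L$, and $\nu D=R$ if $j=L$. For $1\le c<j<L$, we have $\nu D=1/\alpha_{j-1}$ and $R^2D\le\alpha_{j-1}^{-2}$. For $1\le c<j=L$, we have $\nu D=1/\alpha_L$ and $4\le\alpha_L^{-2}$.

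**Step 3: the prior.** Choose $j$ uniformly from $\{0,\dots,L\}$. Put $s'=\lceil s/4\rceil$ and $D'=\lceil D/4\rceil$, and work in the first $s'+D'<d$ coordinates. Draw $\xi$ uniformly from $[-1,1]^{s'\times D'}$, and draw independent $W_c\sim\mathrm{GOE}(s'+D')$ for $c<j$. Let $\xi_i$ be the $i$th row of $\xi$, let $v_i=(e_i,\xi_i/\sqrt{D'})$, and set
$$H_c=\frac\nu4\Big(I+\frac{W_c}{6L\sqrt{D'}}\Big)\ \ (c<j),\qquad H_j=\frac\nu2\sum_{i\le s'}v_iv_i^T,\qquad H_c=0\ \ (c>j).$$

Write $\omega=(\xi,(W_c)_{c<j})$, and let $\pi$ be its law given $j$. Let $\mathcal G$ be the set where all $|\xi_{ik}|\le1$ and all $\|W_c\|\le6L\sqrt{D'}$. Lemma 4 gives $\pi(\mathcal G)\ge1-2Le^{-8L^2}\ge0.99$. On $\mathcal G$ the tuple is feasible by (P2) and (P3). Outside $\mathcal G$, use any fixed dataset with our profile.

The profile is fixed, so the first stage is independent of $(j,\omega)$. Condition on its outcome. There is $z\in\mathbb R^{L+1}$ with $\|z\|_\infty=1$ and
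$$\sum_{c=0}^Lz_cf_l(t_c)=0\qquad(l=1,\dots,L).\tag{5}$$
Each $z_c$ is a difference of consecutive partial sums, so some partial sum has absolute value at least $\frac12$. Thus, with probability at least $1/(L+1)$, our $j$ satisfies $|\sum_{c\le j}z_c|\ge\frac12$. Condition on such a $j$.

**Step 4: shifting one entry.** Fix $i\le s'$ and $k\le D'$. Put
$$\eta=\frac1{600L^2},\qquad u=\frac{\eta\,e_{s'+k}}{\sqrt{D'}},\qquad\chi=\frac{\nu\eta}{2\sqrt{D'}},\qquad\Delta=\frac\nu2\big(v_iu^T+uv_i^T+z_juu^T\big).$$
Then $\operatorname{rank}\Delta\le2$, $\|\Delta\|_*\le4\chi$ and $\Delta_{i,s'+k}=\chi$.

Define $T\omega$ by adding $\eta z_j$ to $\xi_{ik}$, and adding $24L\sqrt{D'}z_c\Delta/\nu$ to each $W_c$. This replaces $H_c$ by $H_c+z_c\Delta$ for every $c\le j$. So, when $\omega,T\omega\in\mathcal G$, the $(i,s'+k)$ entry of $S$ moves by at least $\chi/2$.

Given $\xi$, each $W_c$ is translated by a fixed matrix of Frobenius norm at most $48L\eta$. The law of $T\omega$ is therefore within total variation distance $24L^2\eta+\eta/2\le0.05$ of $\pi$.

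**Step 5: privacy hides the shift.** Suppose $\omega,T\omega\in\mathcal G$, and let $K=\lceil1/\sqrt\rho\rceil$. For $r=0,\dots,K$, put
$$H^{(r)}=\big(H_c+\tfrac rKz_c\Delta\big)_{c\le j}.$$
Each tuple $(H^{(r)},0)$ is feasible. Positivity and the trace bounds follow by convexity. The ranks are at most $s'+1<n_j$ in class $j$, and at most $2D'<n_c$ in each class $c<j$.

For $c>j$, split $z_c\Delta/K=\Delta_c^+-\Delta_c^-$ into positive and negative parts. Each part has rank at most 2. By (P4), its trace is at most $4\chi\sqrt\rho\le8\eta t_c\le t_c$. When $H_c=0$, we may take all $n_c\ge4$ records of class $c$ to be $\sqrt{t_c}\,e_d$. By Schur–Horn, replacing three of them turns $H_c=0$ into $H_c=\Delta_c^+$ or into $H_c=\Delta_c^-$.

Now consider the moves
$$(H^{(r)},0)\ \to\ \big(H^{(r)},(\Delta_c^-)_{c>j}\big)\ \to\ \big(H^{(r+1)},(\Delta_c^+)_{c>j}\big)\ \to\ (H^{(r+1)},0).$$
The first and last moves each replace at most $3L$ records. The middle move adds $z_c\Delta/K$ in every class $c$. By (5), it leaves the input of $\mathcal A$ unchanged.

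So the output laws at $\omega$ and $T\omega$ are joined by at most $6LK$ neighbor steps. By Lemma 1(c), their KL divergence is at most $(6LK)^2\rho\le144L^2$.

**Step 6: averaging.** Let $p(\omega)$ be the probability that the $(i,s'+k)$ entry of $n\mathcal M-S$ has absolute value at least $\chi/4$. Put $\kappa=\frac12e^{-144L^2}$. By Steps 4 and 5 and Bretagnolle–Huber,
$$p(\omega)+p(T\omega)\ge\kappa\qquad\text{whenever }\omega,T\omega\in\mathcal G.$$
This condition holds with probability at least $0.93$. The total variation bound then gives $2\pi(p\ge\kappa/2)+0.05\ge0.93$. Hence $\mathbb E_\pi p\ge\kappa/5$.

This holds for each of the $s'D'$ pairs $(i,k)$. So, with probability at least $\kappa/10$, at least a $\kappa/10$ fraction of these entries are wrong by $\chi/4$ or more. In that case, by (P1),
$$\|n\mathcal M-S\|_F\ge\sqrt{\frac{\kappa s'D'}{10}}\cdot\frac\chi4\ge\sqrt{\frac\kappa{10}}\cdot\frac{\eta R}{16}.$$
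Removing the conditioning costs a factor $L+1$ in probability. The prior does not depend on the mechanism, so averaging over it yields a fixed dataset as claimed. ∎

### 5.2 A Matching Algorithm with $L$ Thresholds

**Algorithm 2: LayerCov**$(\mathbf X,\rho,L,B)$

1. Run SVT with $\varepsilon=\sqrt\rho$ on the queries
$$F_b=\max_{k\in\{1,\dots,d\}}\Big(\big|\{i:w_i>2^{-b}\sqrt{d/k}\}\big|-2mk\Big),\qquad b=1,\dots,B.$$
From its output $b^*$, set $t_*=2^{1-b^*}\sqrt d$.
2. Set $t_0=0$ and $t_l=\alpha_lt_*$. Let $C_l$ be $S$ computed after clipping all records to squared norm at most $t_l$. Define the layers $G_l=C_l-C_{l-1}$.
3. Set $\sigma=\sqrt{2L/\rho}$ and $\tilde G_l=G_l+\sigma t_lW_l$, with independent $W_l\sim\mathrm{GOE}(d)$.
4. Set $P_1=P_2=I$. For $l\ge3$, let $P_l$ project onto the top $\lfloor D_l\rfloor$ eigenvectors of $\tilde G_{l-1}$.
5. Set $\theta_l=2\sigma t_l\sqrt{D_l}$ and $\hat G_l=(P_l\tilde G_lP_l-\theta_lI)_+$.
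6. Return $\tilde\Sigma=\frac1n\sum_{l\le L}\hat G_l$.

Step 1 uses only the profile and is $\frac\rho2$-zCDP. The tuple $(G_l/t_l)_l$ has sensitivity at most $\sqrt{2L}$, so Step 3 is also $\frac\rho2$-zCDP. Thus LayerCov is an $L$-matrix mechanism and is $\rho$-zCDP overall.

**Theorem 4.** Let $R=d^{1/q_L}\ge2$ and $\log(LB/\beta)\le c_0\sqrt d$, where $c_0>0$ is a small absolute constant. For every $\mathbf X\in\mathcal B_d^n$, with probability at least $1-\beta$, LayerCov satisfies
$$\|\tilde\Sigma-\Sigma\|_F=O\Big(L^{5/4}R\cdot\frac{\Phi+2^{-B}m\sqrt d}n\Big).$$

*Proof.* With probability $1-\beta/2$, Lemma 2 holds with $\Lambda\le m$. Also, $P_l$ is independent of $W_l$, and $D_l\ge\sqrt d$. By Lemma 4, the bounds
$$\|W_l\|\le2\sqrt d,\qquad\|P_lW_lP_l\|\le2\sqrt{D_l}\qquad(l\le L)$$
fail with total probability at most $4Le^{-\sqrt d/6}\le\beta/2$. Assume all these events, and put $\varphi=mt_*$.

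**The scale.** If $b^*\le B$, then $F_{b^*}\ge-m$. So $w_{(mk)}>t_*/(2\sqrt k)$ for some $k\le d$, and (2) gives $\varphi\le2\Phi$. Allowing also $b^*=B+1$, we get
$$\varphi\le2\Phi+2^{-B}m\sqrt d.\tag{6}$$
Next, $F_{b^*-1}\le m$. This holds for $b^*=1$ too, since the same formula gives $F_0<0$. Taking $k=\lceil t_*^2/t^2\rceil$ yields
$$|\{i:w_i>t\}|\le6mt_*^2/t^2\qquad(t_*/\sqrt d\le t\le t_*).\tag{7}$$
Integrating over $[t_{l-1},t_l]$,
$$\operatorname{tr}G_l\le6\varphi/\alpha_{l-1}\qquad(l\ge2).\tag{8}$$

**Clipping bias.** By (7), at most $6mR^2$ records have $w_i>t_L$. Since $R^2\le\sqrt d$, (2) gives $\|S-C_L\|_F\le3R\Phi$.

**Noise.** We have $\theta_l\le2\sqrt{2L}\,\varphi\,\alpha_l\sqrt{D_l/d}$. By Lemma 3 and (4),
$$\|\hat G_1-G_1\|_F\le2\theta_1\sqrt d=O(\sqrt L\,R\varphi).$$
For $l\ge2$, Lemma 3, (4) and (8) give
$$\|\hat G_l-P_lG_lP_l\|_F^2\le4\theta_l\operatorname{tr}G_l=O(\sqrt L\,R^2\varphi^2).$$

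**Projection bias.** Let $l\ge3$ and $Q=I-P_l$. The eigenvalue of $G_{l-1}$ in position $\lfloor D_l\rfloor+1$ is at most $\operatorname{tr}G_{l-1}/D_l$. By Weyl's inequality, (8) and the definition of $D_l$,
$$\|QG_{l-1}Q\|\le\frac{\operatorname{tr}G_{l-1}}{D_l}+4\sigma t_{l-1}\sqrt d\le\big(6R^2+4\sqrt{2L}\big)\,m\,t_{l-1}.$$
Let $U$ have as its columns the unit vectors $X_i/\|X_i\|_2$ with $w_i>t_{l-1}$. Each of these records has weight $t_{l-1}-t_{l-2}\ge t_{l-1}/2$ in $G_{l-1}$. Hence $G_{l-1}\succeq\frac12t_{l-1}UU^T$, and
$$\|QU\|^2=O(\sqrt L\,R^2m).$$

Now $G_l=U\Gamma U^T$, where $\Gamma$ is diagonal with entries $\min(w_i,t_l)-t_{l-1}\le\min(w_i,t_*)$. By (7), $U$ has at most $6m/\alpha_2^2\le md$ columns. Bound the $m$ largest entries of $\Gamma$ by $t_*$, and apply (2) to the rest. This gives $\|U\Gamma\|_F^2\le(\varphi^2+\Phi^2)/m$. Therefore
$$\|G_l-P_lG_lP_l\|_F\le2\|G_lQ\|_F\le2\|U\Gamma\|_F\|QU\|=O\big(L^{1/4}R(\varphi+\Phi)\big).$$

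Summing over the layers and applying (6) proves the theorem. ∎

**Corollary 2.** Fix $\rho$ and $A>0$. Let $d\to\infty$, with $n\ge2md^{3/2}$ polynomial in $d$. The least $L$ for which an $L$-matrix mechanism can guarantee Frobenius error $(\log d)^A\,\Phi/n+2^{-dn}$, with probability $1-1/d$ on every dataset, is
$$(1+o(1))\log_\zeta\log d,\qquad\zeta=\frac{3+\sqrt{17}}4.$$

*Proof.* The sequence $q_l+4$ satisfies a homogeneous linear recurrence with dominant root $\zeta$. So $q_L=\Theta(\zeta^L)$.

For the upper bound, take the largest $L$ with $q_L\le\log_2d$. Since $q_{L+1}\le3q_L$, we have $2\le R\le8$. Theorem 4 with $B=2dn$ then gives ratio $O((\log\log d)^{5/4})$.

For the lower bound, let $L\le(1-\gamma)\log_\zeta\log d$ for a fixed $\gamma>0$. Then $R\ge\exp(\Omega(\log^\gamma d))$, while $\kappa_L\ge\exp(-O((\log\log d)^2))$. Theorem 3 rules out the guarantee. ∎

## 6 Extension to Pure and Approximate DP

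The characterization in Section 4 carries over with a different block length. The results of Section 5 are claimed only under zCDP.

**Theorem 5.** Let $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/d$, and define $\Phi_N$ using
$$m=\Big\lceil\sqrt{d\,\min(d,\log(1/\delta))}\,/\varepsilon\Big\rceil.$$
Then Theorem 1 holds for $(\varepsilon,\delta)$-DP mechanisms. Conversely, if $\log(2B/\beta)\le d$, there is an $(\varepsilon,\delta)$-DP mechanism that, with probability $1-\beta$, has error $O(\Phi_N/n)+2^{-B}$ for all $N$ simultaneously.

*Proof.* **Lower bound.** We combine the repetition of records from [SU16] with the fingerprinting identity of [DSS+15, BSU17]. Let
$$\ell=\min\big(\log(1/\delta),\,h/400\big)\ge8,\qquad r=\Big\lfloor\frac\ell{2\varepsilon}\Big\rfloor,\qquad k=\Big\lfloor\frac{\sqrt{h/\ell}}{20}\Big\rfloor.$$
Take $g=kr$, so that $g\le m$ and $g=\Omega(m)$.

Let $P$ have uniform entries in $[-1,1]$. Split each $I_j$ into $k$ runs of length $r$. The records of a run share one sign vector, whose coordinates are independent with mean $p_j$. The runs are independent given $P$. Then condition (i) of Lemma 5 holds.

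Fix $j$ and $\psi$, and let $y^{(1)},\dots,y^{(k)}$ be the sign vectors of the runs in $I_j$. Consider one coordinate $t$, and put $\phi(p)=\mathbb E[\psi_t\mid P_{jt}=p]$. Differentiating the product law gives
$$(1-p^2)\phi'(p)=\mathbb E\Big[\psi_t\sum_{u\le k}(y^{(u)}_t-p)\ \Big|\ P_{jt}=p\Big].$$
Integrating by parts and summing over $t$,
$$2\,\mathbb E\langle\psi,p_j\rangle=\sum_{u\le k}\mathbb EV_u,\qquad V_u=\langle\psi,y^{(u)}-p_j\rangle\le2h.$$

Suppose that run $u$ is resampled in the mechanism's input. Hoeffding's inequality then bounds the probability of $V_u>x$ by $e^{-x^2/(2h)}$. Group privacy for $r$ records holds with parameters $\ell/2$ and $\delta e^{\ell/2}/\varepsilon\le d^{-1/2}$. So, for the original input,
$$\mathbb EV_u\le\int_0^{2h}\Big(\min\big(1,e^{\ell/2-x^2/(2h)}\big)+d^{-1/2}\Big)dx\le\sqrt{h\ell}+\sqrt{\pi h/2}+\sqrt{2h}\le2\sqrt{h\ell}.$$
Thus $\mathbb E\langle\psi,p_j\rangle\le k\sqrt{h\ell}\le h/20$. This is (ii), and the proof of Lemma 5 applies to any block length $m\ge g$.

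**Upper bound.** Inequality (3) also holds for any block length. So it suffices to run ShellCov with noise whose spectral norm is at most some $\theta=O(m)$. If $\log(1/\delta)\le d$, take $\rho=\varepsilon^2/(9\log(1/\delta))$ and use Lemma 1(b).

Otherwise, replace $W_b/\sqrt\rho$ by $2Z_b/\varepsilon$, where $Z_b$ has density proportional to $e^{-\|Z\|_*}$ on symmetric matrices. This is the $K$-norm noise [HT10] used for covariance in [DN25]. Neighbors satisfy $\sum_b2^b\|S_b-S_b'\|_*\le2$, so the mechanism is $\varepsilon$-DP. The bound $\|Z\|=O(d)$ is due to [DN25, DNM26]; we include a short proof for symmetric matrices.

Given the other eigenvalues, an unordered eigenvalue of $Z$ has density proportional to $|f(t)|e^{-|t|}$, where $f$ is a monic polynomial of degree $d-1$ with real roots. Let $u$ be uniform on $[-d,d]$. For every real $x$ and every $|t|\ge d$,
$$\mathbb E\log|u-x|\ge\log\max(d,|x|)-1,\qquad|t-x|\le\frac{2|t|}d\max(d,|x|).$$
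Multiplying over the roots and applying Jensen's inequality gives $|f(t)|\le(2e|t|/d)^d\,\mathbb E|f(u)|$. The normalizing constant is at least $2de^{-d}\,\mathbb E|f(u)|$. So, for $|t|\ge12d$, the conditional density is at most
$$\frac1{2d}\Big(\frac{2e^2|t|}d\Big)^de^{-|t|}\le\frac{e^{-|t|/2}}{2d}.$$
Hence $\Pr[\|Z\|>12d]\le2e^{-6d}$. By a union bound over the $B$ shells, $\theta=24d/\varepsilon$ suffices. ∎
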